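# Convergence of the projected gradient method for multiobjective optimization with nearly convex level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the projected gradient method with Armijo search for a continuously differentiable multiobjective function on a closed convex subset of $\mathbb R^n$. We prove that the iterates converge to a stationary point if they have an accumulation point near which two conditions hold. First, the gradient inequality of quasiconvex functions is valid with a quadratic slack, as it is whenever the Jacobian is Lipschitz. Second, possibly after a quasisymmetric change of variables, the level sets violate the supporting half-space property by at most a sufficiently small angle. This contains the known theorem for quasiconvex objectives, and needs neither a curvature bound nor a Kurdyka–Łojasiewicz inequality.

We deduce two exact thresholds. Suppose that the midpoint of any two points of a level set at distance $t$ lies within $t\theta(t)$ of that set, where $\theta$ is a concave modulus. Convergence of bounded sequences is then guaranteed for locally Lipschitz Jacobians if and only if $\int_0^1\theta(t)\,dt/t<\infty$, and for continuous Jacobians if and only if $\theta(t)=O(t)$.

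**Keywords:** Armijo search; Dini condition; Multiobjective optimization; Nonconvex level sets; Projected gradient method.

**Mathematics Subject Classification (2020):** 90C29, 90C26, 49J52.

## 1 Introduction

A multiobjective problem asks for a feasible point at which several conflicting criteria cannot all be improved. Descent methods look for such a point by decreasing every criterion at each step, so that no weights have to be fixed beforehand.

Steepest descent for these problems is due to Fliege and Svaiter [1], and its projected version to Graña Drummond and Iusem [2], who showed that accumulation points are stationary. Convergence of the whole sequence is more delicate, since descent trajectories of smooth functions can fail to converge [3]. Bello Cruz, Lucambio Pérez and Melo [4] proved it for quasiconvex objectives, provided that some feasible point is at least as good as all the iterates. The unconstrained scalar case goes back to Kiwiel and Murty [5].

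Quasiconvexity is destroyed by very small deformations. For example, $f(x)=(x_2-\kappa x_1^2)^2$ is convex for $\kappa=0$, but for $\kappa\ne0$ it is not quasiconvex near any of its minimizers. We ask how far the level sets may be from convex before convergence is lost.

The theorem of [4] has been extended to inexact directions and general ordering cones [6], and has counterparts on Riemannian manifolds [7, 8], where local quasiconvexity suffices [8]. Without convexity one usually assumes an inequality of Kurdyka–Łojasiewicz type [3, 8, 9], which can fail even for convex functions [10]. For problems that become convex in other variables, complexity bounds for the objective values are given in [11].

We keep the algorithm of [4] unchanged and prove the following.

- If the sequence has an accumulation point satisfying the local Assumptions A and B of Section 4, it converges (Theorem 1). Assumption A holds for quasiconvex objectives and for all objectives with Lipschitz Jacobian. Assumption B lets the level sets cross their tangent hyperplanes at a small fixed angle, in coordinates that need not be differentiable. The theorem of [4] is a special case.
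- Measuring nonconvexity at midpoints, we find exactly how much can be tolerated (Theorem 2). For $C^1$ objectives the threshold is a one-sided curvature bound. For Lipschitz Jacobians it is a much weaker Dini condition, which cannot be improved even for $C^\infty$ objectives.

To our knowledge, Theorem 1 and the Dini threshold are new even for one objective without constraints. The admissible angle is very small. It depends on the dimension, the change of variables, the slack and the parameters of the method.

The proof uses the quasi-Fejér inequality of [4] only on short stretches of the sequence. From these we extract a subsequence in which each point is an approximate projection of its predecessor onto a level set, and we bound its length in the new coordinates. The second step is inspired by the work of Manselli and Pucci [12] and its continuation for self-contracted curves [13, 14]. That theory has been applied to gradient iterates of convex functions [15, 16], to curves satisfying relaxed angle conditions [17], and to planar descent curves of sets of positive reach [18].

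Section 2 contains the definitions and two geometric lemmas. The algorithm is recalled in Section 3 and analyzed in Section 4. Section 5 contains the counterexamples.

## 2 Definitions and preliminary results

We write $B(x,r)$ for the closed Euclidean ball, $d(x,S)$ for the distance from $x$ to $S$, and $\mathbf 1=(1,\dots,1)\in\mathbb R^m$. The relations $\preceq$ and $\prec$ are the componentwise versions of $\le$ and $<$. Throughout, $f:\mathbb R^n\to\mathbb R^m$ is continuously differentiable with Jacobian $J_f$, the set $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and the problem is
$$\min f(x)\quad\text{s.t.}\quad x\in C.$$
Its *level sets* are the sets $\{x\in C: f(x)\preceq c\}$, $c\in\mathbb R^m$. A point $x\in C$ is *weakly efficient* if no $y\in C$ has $f(y)\prec f(x)$. It is *stationary* if no $y\in C$ has $J_f(x)(y-x)\prec0$.

A scalar function $\varphi$ is *quasiconvex* if its sublevel sets are convex. If it is also differentiable, then $\varphi(y)\le\varphi(x)$ implies $\langle\nabla\varphi(x),y-x\rangle\le0$. A differentiable $\varphi$ is *pseudoconvex* if $\varphi(y)<\varphi(x)$ implies $\langle\nabla\varphi(x),y-x\rangle<0$.

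A vector $\zeta$ is a *normal* to a set $S$ at $x\in S$ if $\langle\zeta,y-x\rangle\le o(\|y-x\|)$ as $y\to x$ in $S$. In the spirit of [19], we call $S$ *$\varepsilon$-regular in $V$* if
$$\langle\zeta,y-x\rangle\le\varepsilon\|\zeta\|\,\|y-x\|$$
for all $x,y\in S\cap V$ and all normals $\zeta$ to $S$ at $x$. Convex sets are $0$-regular. The region below the graph of a $\kappa$-Lipschitz $C^1$ function is $2\kappa$-regular, however large its curvature.

A *modulus* is a continuous, concave, nondecreasing function $\theta$ on $[0,\infty)$ with $\theta(0)=0$ and $\theta(t)>0$ for $t>0$. Note that $\theta(t)/t$ is nonincreasing. We call $S$ *$\theta$-convex in $U$* if
$$d\Big(\frac{x+y}2,S\Big)\le\|x-y\|\,\theta(\|x-y\|)\qquad\text{for all }x,y\in S\cap U.$$
Such midpoint conditions are studied in [20]. Linear $\theta$ corresponds to Federer's sets of positive reach [21].

Let $\eta$ be an increasing homeomorphism of $[0,\infty)$. A homeomorphism $\Phi$ of $X\subseteq\mathbb R^n$ onto a subset of $\mathbb R^N$ is *$\eta$-quasisymmetric* [22] if, for all $x,y,y'\in X$ and $t\ge0$,
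$$\|y'-x\|\le t\|y-x\|\ \Longrightarrow\ \|\Phi(y')-\Phi(x)\|\le\eta(t)\|\Phi(y)-\Phi(x)\|.$$
Every bi-Lipschitz map is quasisymmetric.

**Lemma 1.** *Let $\theta$ be a modulus with $\int_0^1\theta(t)\,dt/t<\infty$, and put*
$$\Theta(t)=\exp\Big(2\sum_{j\ge0}\theta\big((3/4)^jt\big)\Big)-1.$$
*Then $\Theta(t)\to0$ as $t\to0$, and $\Theta(t)=O(t)$ if $\theta(t)=O(t)$. If $\theta(2r)\le1/4$ and a closed set $S$ is $\theta$-convex in $B(\bar x,3r)$, then*
$$\langle\zeta,y-x\rangle\le\Theta(\|y-x\|)\,\|\zeta\|\,\|y-x\|$$
*for all $x,y\in S\cap B(\bar x,r)$ and all normals $\zeta$ to $S$ at $x$.*

*Proof.* The series is at most $\theta(t)+(\log\frac43)^{-1}\int_0^t\theta(u)\,du/u$, which gives the assertions on $\Theta$.

Put $y_0=y$, and let $y_{j+1}$ be a point of $S$ nearest to $(x+y_j)/2$. By induction, $t_j:=\|y_j-x\|\le(3/4)^jt_0$ and $y_j\in B(\bar x,3r)$. The vectors $w_j=2^j(y_j-x)$ satisfy $\|w_{j+1}-w_j\|\le2\theta(t_j)\|w_j\|$. Hence
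$$t_0+\|w_j-w_0\|\le t_0\prod_{i<j}(1+2\theta(t_i))\le t_0(1+\Theta(t_0)).$$
Since $\{w_j\}$ is bounded and $y_j\to x$, we have $\limsup_j\langle\zeta,w_j\rangle\le0$. Therefore $\langle\zeta,w_0\rangle\le\|\zeta\|t_0\Theta(t_0)$. □

The next lemma is the geometric part of the argument. The use of a finite net of directions is borrowed from [13, 17], and an induction on the dimension also appears in [14].

**Lemma 2.** *For every $N\ge1$ and $c\in(0,1]$ there are $\varepsilon_*,c_*>0$ with the following property. Let $S_1\supseteq\dots\supseteq S_P$ be subsets of $\mathbb R^N$, let $z_0\in\mathbb R^N$, and let $z_p\in S_p$ for $1\le p\le P$. Suppose that unit vectors $u_0,\dots,u_{P-1}$ satisfy*
$$\langle u_p,y-z_p\rangle\ge c\|z_{p+1}-z_p\|-\varepsilon_*\|y-z_p\|\qquad\text{for all }y\in S_{p+1}.\tag{1}$$
*Then*
$$c_*\sum_{p<P}\|z_{p+1}-z_p\|\le\max_{p<P}d(z_p,S_P).$$

*Proof.* Set $c_0=c$ and $\delta_0=1/2$. For $j=1,\dots,N$, let $n_j$ bound the size of a $(\delta_{j-1}/4)$-separated subset of the unit sphere, and put $\kappa_j=c_{j-1}\delta_{j-1}/(128n_j)$. Cover the unit ball by $m_j$ sets of diameter at most $\kappa_j$, and define
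$$c_j=\frac{c_{j-1}}{16m_j},\qquad\delta_j=\min\Big\{\frac{\delta_{j-1}}2,\frac{c_j}6\Big\}.$$
Take $\varepsilon_*=\delta_N$ and $c_*=c_N/2$.

For an interval of indices $I=[a,b)$, let $\ell(I)=\sum_{p\in I}\|z_{p+1}-z_p\|$. Call $I$ *$j$-flat* if all $u_p$, $p\in I$, lie within $\delta_j$ of one $j$-dimensional subspace. We claim that every nonempty $j$-flat interval $I=[a,b)$ admits $p\in I$ and $w\in\operatorname{conv}\{u_q:q\in I\}$ such that
$$\langle w,y-z_p\rangle\ge c_j\ell(I)-\varepsilon_*\|y-z_p\|\qquad\text{for all }y\in S_b.\tag{2}$$
The lemma follows, because $[0,P)$ is $N$-flat and $\|w\|\le1$.

For $j=0$ the claim is vacuous. Assume it for $j-1$, and let $I$ be $j$-flat, with subspace $W$ and orthogonal projection $\Pi$ onto $W$. If $\ell(I)=0$, then (1) gives (2), so let $\ell(I)>0$.

Going from left to right, cut $I$ into consecutive *blocks*, each as short as possible subject to not being $(j-1)$-flat, and a $(j-1)$-flat remainder, which may be empty. If the remainder has length at least $\ell(I)/2$, the induction hypothesis gives (2). We may therefore assume that the blocks have total length at least $\ell(I)/2$.

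*One block.* Let $J=[a',b')$ be a block and $\ell=\ell(J)$. Either its last step has length at least $\ell/2$, or its other indices form a nonempty $(j-1)$-flat interval of length at least $\ell/2$. By (1) or by induction, there are $p\in J$ and $w'\in\operatorname{conv}\{u_q:q\in J\}$ such that
$$\langle w',\xi\rangle\ge\tfrac12c_{j-1}\ell-\varepsilon_*\|\xi\|\qquad\text{for all }\xi\in S_{b'}-z_p.$$

For each unit vector $\omega\in W$, some $q\in J$ has $|\langle u_q,\omega\rangle|>\delta_{j-1}/2$. Otherwise $J$ would be $(j-1)$-flat, with subspace $W\cap\omega^\perp$. Let $\mathcal U$ be a maximal $(\delta_{j-1}/4)$-separated subset of $\{u_q:q\in J\}$. It follows that
$$\max_{u\in\mathcal U}|\langle u,\xi\rangle|\ge\tfrac14\delta_{j-1}\|\Pi\xi\|-\delta_j\|\xi\|.$$

Fix $\xi\in S_{b'}-z_p$. By (1) and $\|z_q-z_p\|\le\ell$, the numbers $A_u=\langle u,\xi\rangle+\varepsilon_*\|\xi\|+2\ell$, $u\in\mathcal U$, are nonnegative. Since $|\langle u,\xi\rangle|\le A_u+\varepsilon_*\|\xi\|+2\ell$ and $\varepsilon_*\le\delta_j$,
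$$\max_{u\in\mathcal U}A_u\ge\big(\tfrac14\delta_{j-1}\|\Pi\xi\|-2\delta_j\|\xi\|\big)_+-2\ell .$$
So the mean $w''$ of $\mathcal U$ satisfies
$$\langle w'',\xi\rangle\ge\frac1{n_j}\big(\tfrac14\delta_{j-1}\|\Pi\xi\|-2\delta_j\|\xi\|\big)_+-4\ell-\varepsilon_*\|\xi\|.$$
With $\tau=c_{j-1}/32$ and $w=(1-\tau)w'+\tau w''$, we obtain
$$\langle w,\xi\rangle\ge\tfrac14c_{j-1}\ell+\big(\kappa_j\|\Pi\xi\|-2\delta_j\|\xi\|\big)_+-\varepsilon_*\|\xi\|\qquad\text{for all }\xi\in S_{b'}-z_p.\tag{3}$$

*Several blocks.* There are blocks $J_1<\dots<J_r$, of total length at least $\ell(I)/(2m_j)$, whose vectors $w_1,\dots,w_r$ from (3) lie in one set of the cover. Let $p_i\in J_i$ be the corresponding indices, and put $\xi_i=z_{p_{i+1}}-z_{p_i}$ for $i<r$. The vector $w_r-w_i$ has norm at most $\kappa_j$ and lies within $2\delta_j$ of $W$. Thus (3) gives
$$\langle w_r,\xi_i\rangle\ge\langle w_i,\xi_i\rangle-\kappa_j\|\Pi\xi_i\|-2\delta_j\|\xi_i\|\ge\tfrac14c_{j-1}\ell(J_i)-5\delta_j\|\xi_i\|.$$
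For $y\in S_b$, it also gives
$$\langle w_r,y-z_{p_r}\rangle\ge\tfrac14c_{j-1}\ell(J_r)-\varepsilon_*\|y-z_{p_1}\|-\delta_j\ell(I).$$
Adding these inequalities and using $\sum_i\|\xi_i\|\le\ell(I)$, we get
$$\langle w_r,y-z_{p_1}\rangle\ge(2c_j-6\delta_j)\ell(I)-\varepsilon_*\|y-z_{p_1}\|,$$
which implies (2). □

## 3 The projected gradient algorithm

We use the method of [2], in the form considered in [4]. Its parameters are $\beta>0$ and $\sigma\in(0,1)$.

**Initialization.** Choose $x^0\in C$.

**Iteration.** Compute
$$v^k=\operatorname*{arg\,min}_{v\in C-x^k}\Big\{\frac{\|v\|^2}2+\beta\max_{1\le i\le m}\langle\nabla f_i(x^k),v\rangle\Big\}.\tag{4}$$
Stop if $v^k=0$. Otherwise let $\gamma_k$ be the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ such that
$$f(x^k+\gamma v^k)\preceq f(x^k)+\sigma\gamma J_f(x^k)v^k,\tag{5}$$
and put $x^{k+1}=x^k+\gamma_kv^k$.

For $m=1$ and $C=\mathbb R^n$ we have $v^k=-\beta\nabla f(x^k)$, so this is gradient descent with backtracking.

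## 4 Convergence analysis

We use the following known facts.

**Proposition 1.** *The algorithm is well defined and its iterates are feasible. It stops only at a stationary point, and every accumulation point of an infinite sequence of iterates is stationary.*

*Proof.* See [2], in particular Propositions 1 and 5 and Theorem 1. □

Assume from now on that $\{x^k\}$ is infinite. Define
$$K_k=\{x\in C:f(x)\preceq f(x^k)\},\qquad T=\bigcap_kK_k,$$
$$\Delta_k=-2\beta\gamma_k\max_i\langle\nabla f_i(x^k),v^k\rangle,\qquad E(a,b)=\sum_{a\le k<b}\Delta_k.$$
The next lemma is a form of [4, Lemma 2].

**Lemma 3.** *For all $k$ and all $a\le b$,*
$$0<\|x^{k+1}-x^k\|^2\le\Delta_k,\qquad f(x^b)+\frac\sigma{2\beta}E(a,b)\mathbf 1\preceq f(x^a).\tag{6}$$
*If $y\in C$ and $J_f(x^k)(y-x^k)\preceq0$, then*
$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2+\Delta_k.\tag{7}$$

*Proof.* By optimality in (4), there is a convex combination $g$ of the gradients attaining $\max_i\langle\nabla f_i(x^k),v^k\rangle$ such that $\langle v^k+\beta g,y-x^k-v^k\rangle\ge0$ for all $y\in C$. Note that $\Delta_k=-2\beta\gamma_k\langle g,v^k\rangle$. If $J_f(x^k)(y-x^k)\preceq0$, it follows that
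$$2\gamma_k\langle v^k,y-x^k\rangle\ge2\gamma_k\|v^k\|^2-\Delta_k.$$
Expanding $\|x^k+\gamma_kv^k-y\|^2$ gives (7). Taking $y=x^k$ gives the first part of (6), and summing (5) gives the second. □

Thus the sets $K_k$ decrease, and every accumulation point belongs to $T$. If $T\ne\emptyset$, then $\sum_k\Delta_k<\infty$ and $x^{k+1}-x^k\to0$.

Let $\bar x$ be an accumulation point. Our two assumptions concern a set $X=C\cap B(\bar x,R)$, where $R>0$ may be arbitrarily small. The model for the first is the implication
$$f(y)+L\|y-x\|^2\mathbf 1\preceq f(x)\ \Longrightarrow\ J_f(x)(y-x)\preceq0\qquad(x,y\in X).\tag{8}$$
We weaken it by allowing a small shift of $y$, which is useful at the boundary of $C$.

**Assumption A.** There are $L\ge0$ and $s_0>0$ with the following property. For each $y\in X$ and $s\in(0,s_0]$ there is $y_s\in C\cap B(y,s/4)$ such that
$$x\in X\cap B(y,s),\quad f(y)+Ls^2\mathbf 1\preceq f(x)\ \Longrightarrow\ J_f(x)(y_s-x)\preceq0.$$

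**Assumption B.** There are an $\eta$-quasisymmetric map $\Phi:X\to\mathbb R^N$ and an open neighborhood $V$ of $\Phi(\bar x)$ such that $\Phi(K_k\cap X)$ is $\varepsilon$-regular in $V$ for all large $k$.

Clearly (8) implies Assumption A, with $y_s=y$. The map $\Phi$ is not used by the algorithm.

**Proposition 2.** *Assumption A holds for all small $R$ in each of the following cases.*

*(i) Each $f_i$ is, near $\bar x$, either quasiconvex or such that $f_i+L\|\cdot\|^2$ is convex for some $L\ge0$. This includes the case where $J_f$ is Lipschitz near $\bar x$.*

*(ii) All level sets are $\theta$-convex in one neighborhood of $\bar x$, for a modulus $\theta(t)=O(t)$.*

*Proof.* (i) If $f_i+L\|\cdot\|^2$ is convex on $X$, then $\langle\nabla f_i(x),y-x\rangle\le f_i(y)-f_i(x)+L\|y-x\|^2$ there. Together with the gradient inequality for the quasiconvex components, this gives (8).

(ii) By Lemma 1, for small $R$ there is $\rho_1>0$ such that
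$$\langle\zeta,y-x\rangle\le\rho_1\|\zeta\|\,\|y-x\|^2$$
for every level set $K$, all $x,y\in K\cap B(\bar x,2R)$ and all normals $\zeta$ to $K$ at $x$.

Let $W$ be the subspace parallel to the affine hull of $C$. Choose $p\in C$ and $r>0$ with $p+(W\cap B(0,r))\subseteq C$, and let $H$ be a Lipschitz constant of all the $f_i$ on $B(\bar x,2R)$. Put
$$\rho=4\rho_1/r,\qquad D=\|p-\bar x\|+r+R,\qquad L=\rho DH,\qquad y_s=y+\rho s^2(p-y).$$
Take $s_0\le R$ with $\rho s_0^2\le1$ and $\rho Ds_0\le1/4$. Then $y_s\in C\cap B(y,s/4)$.

Let $x$ satisfy the premise in Assumption A, and let $K=\{w\in C:f(w)\preceq f(x)\}$. The projection $\zeta$ of $\nabla f_i(x)$ onto $W$ is a normal to $K$ at $x$, and we must show that $\langle\zeta,y_s-x\rangle\le0$. We may assume $\zeta\ne0$. The point $y'=y_s+\rho s^2r\zeta/\|\zeta\|$ lies in $C$ and within $\rho Ds^2\le s/4$ of $y$. Hence $y'\in K\cap B(\bar x,2R)$ and $\|y'-x\|\le2s$. Therefore
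$$\langle\zeta,y_s-x\rangle=\langle\zeta,y'-x\rangle-\rho rs^2\|\zeta\|\le(4\rho_1-\rho r)s^2\|\zeta\|=0.\qquad\square$$

The next lemma shows that iterates which stay close to a later level set cannot travel far.

**Lemma 4.** *Let Assumption A hold, let $\Lambda\ge\beta L/\sigma$, and put $\delta=1/(64(1+\Lambda))$. Suppose that $a\le b$, that $x^a,\dots,x^b\in B(\bar x,R/2)$, that $E(a,b)\le s_0^2$, and that*
$$d(x^k,K_b)^2\le\delta E(k,b)\qquad\text{for }a\le k<b.$$
*Then $\|x^a-x^b\|\le(6/\delta)\sqrt{E(a,b)}$.*

*Proof.* We use induction on $b-a$, the case $a=b$ being trivial. Let $E=E(a,b)>0$ and $s=4\sqrt{\delta E}\le s_0$. Let $y$ be a point of $K_b$ nearest to $x^a$. Since $\bar x\in K_b$, we have $y\in X$. Moreover, $\|x^a-y_s\|\le2\sqrt{\delta E}$.

Let $l\in(a,b]$ be the first index with $E(a,l)>\delta E$. We show that
$$\|x^k-y_s\|^2\le4\delta E+E(a,k)\qquad\text{for }a\le k\le l.\tag{9}$$
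This holds for $k=a$. If it holds for some $k<l$, then $\|x^k-y\|\le(\sqrt5+1)\sqrt{\delta E}\le s$. Also $E(k,b)\ge E/2$ and $Ls^2\le\sigma E/(4\beta)$, so (6) gives $f(y)+Ls^2\mathbf 1\preceq f(x^k)$. Assumption A and (7) now yield (9) for $k+1$.

By (9), $\|x^l-x^a\|\le2\sqrt{\delta E}+\sqrt{(4\delta+1)E}\le3\sqrt E$. By the induction hypothesis,
$$\|x^l-x^b\|\le\frac6\delta\sqrt{(1-\delta)E}\le\Big(\frac6\delta-3\Big)\sqrt E.$$
Adding the two bounds completes the proof. □

We can now prove the main result.

**Theorem 1.** *For every $N$, $\eta$ and $\Lambda\ge0$ there is $\varepsilon=\varepsilon(N,\eta,\Lambda)>0$ with the following property. Suppose that $\{x^k\}$ has an accumulation point $\bar x$ at which Assumption A holds with $\beta L/\sigma\le\Lambda$, and Assumption B holds with $N$, $\eta$ and $\varepsilon$. Then $\{x^k\}$ converges to $\bar x$, and $\bar x$ is stationary.*

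*Proof.* Take $\delta$ from Lemma 4, and put
$$M=\frac{1+6/\delta}{\sqrt\delta},\qquad c=\frac1{1+\eta(M)}.$$
Let $\varepsilon_*,c_*$ be given by Lemma 2 for $N$ and $c$, and set $\varepsilon=\varepsilon_*/2$.

Suppose that $\{x^k\}$ does not converge to $\bar x$. Let $\bar z=\Phi(\bar x)$, and choose $r'>0$ with $B(\bar z,2r')\subseteq V$. Choose $r\in(0,R/2]$ so small that $\Phi(C\cap B(\bar x,r))\subseteq B(\bar z,r')$ and infinitely many iterates lie outside $B(\bar x,r)$. The steps tend to zero, so there is a sequence of index intervals $[a,b]$ with $a\to\infty$ such that
$$x^a\to\bar x,\qquad x^a,\dots,x^b\in B(\bar x,r),\qquad\|x^b-\bar x\|\ge r/2.$$
All limits below are taken along these intervals. Note that $E(a,b)\to0$, so Lemma 4 is available for large $a$.

*Selection of a subsequence.* We select indices backwards, starting from $b$. Having selected $l$, we select the largest $k\in[a,l)$ such that
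$$d(x^k,K_l)^2>\delta E(k,l),$$
and stop if there is none. Write the selected indices as $k_0<\dots<k_P=b$. Lemma 4 applies to $[a,k_0]$ and gives $x^{k_0}\to\bar x$. In particular, $P\ge1$ for large $a$. It also applies to each interval $[k_p+1,k_{p+1}]$. With (6), this gives
$$\|x^{k_{p+1}}-x^{k_p}\|\le\Big(1+\frac6\delta\Big)\sqrt{E(k_p,k_{p+1})}\le M\,d(x^{k_p},K_{k_{p+1}}).\tag{10}$$

*Change of variables.* Put $z_p=\Phi(x^{k_p})$ and $S_p=\Phi(K_{k_p}\cap X)\cap V$. For $p<P$, let $q$ be a point of the compact set $\Phi(K_{k_{p+1}}\cap X)$ nearest to $z_p$. This set contains $\bar z$ but not $z_p$, so $q\in B(\bar z,2r')\subseteq V$ and $q\ne z_p$. By (10) and quasisymmetry,
$$\|z_{p+1}-z_p\|\le\eta(M)\|q-z_p\|.$$
Let $u_p=(q-z_p)/\|q-z_p\|$, so that $-u_p$ is a normal to this set at $q$. For $y\in S_{p+1}$ we have $\|y-q\|\le2\|y-z_p\|$, and Assumption B gives
$$\langle u_p,y-z_p\rangle\ge\|q-z_p\|-\varepsilon\|y-q\|\ge c\|z_{p+1}-z_p\|-\varepsilon_*\|y-z_p\|.$$

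*Conclusion.* The set $S_P$ contains $T'=\Phi(T\cap B(\bar x,r))$. By Lemma 2,
$$c_*\|z_P-z_0\|\le\sup\big\{d(\Phi(x^k),T'):k\ge a,\ x^k\in B(\bar x,r)\big\}.$$
The right side tends to zero, because all accumulation points lie in $T$. However, $z_0\to\bar z$, while $z_P$ stays in the compact set $\Phi(\{x\in X:\|x-\bar x\|\ge r/2\})$, which does not contain $\bar z$. This contradiction proves convergence. Stationarity follows from Proposition 1. □

Theorem 1 of [4] asserts convergence to a stationary point when all $f_i$ are quasiconvex and $T\ne\emptyset$. In that case (7) holds for every $y\in T$, so the sequence is bounded. Assumption A holds with $L=0$, and Assumption B holds with $\Phi$ the identity and every $\varepsilon\ge0$. Hence that theorem is a special case of Theorem 1.

Without quasiconvexity, $T\ne\emptyset$ does not give an accumulation point. For $f(x)=x/(1+x^2)$ on $\mathbb R$ and $x^0>1$, the iterates increase to infinity although $0\in T$.

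We next consider problems that are quasiconvex in other, possibly nondifferentiable, coordinates.

**Corollary 1.** *Let $\Phi:C\to\mathbb R^N$ be quasisymmetric with convex image, and let $f_i=\varphi_i\circ\Phi$ on $C$ with $\varphi_i$ quasiconvex. Assume that each $f_i$ is quasiconvex or has a locally Lipschitz gradient. If $\{x^k\}$ has an accumulation point, it converges to a stationary point. If, in addition, $\Phi$ is bi-Lipschitz and the $\varphi_i$ are pseudoconvex, the limit is weakly efficient.*

*Proof.* Let $\bar x$ be an accumulation point. Assumption A holds by Proposition 2(i). In a neighborhood of $\Phi(\bar x)$ independent of $k$, the set $\Phi(K_k\cap X)$ coincides with the convex set $\Phi(K_k)$. So Assumption B holds for every $\varepsilon$, and Theorem 1 applies.

Under the additional hypotheses, suppose that $f(y)\prec f(\bar x)$ for some $y\in C$. Put $x(t)=\Phi^{-1}((1-t)\Phi(\bar x)+t\Phi(y))$. Then $\|x(t)-\bar x\|=O(t)$. By pseudoconvexity, $f(x(t))\preceq f(\bar x)-\kappa t\mathbf 1$ for some $\kappa>0$ and all small $t>0$. Hence $J_f(\bar x)(x(t)-\bar x)\prec0$ for small $t$, contradicting stationarity. □

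The next theorem gives the two exact thresholds.

**Theorem 2.** *Let $\theta$ be a modulus. Suppose that $\{x^k\}$ has an accumulation point $\bar x$, and that all level sets are $\theta$-convex in one neighborhood of $\bar x$. Then $\{x^k\}$ converges to the stationary point $\bar x$ in each of the following cases:*

*(i) $J_f$ is Lipschitz near $\bar x$ and $\int_0^1\theta(t)\,dt/t<\infty$;*

*(ii) $\theta(t)=O(t)$ as $t\to0$.*

*Both conditions on $\theta$ are optimal, for all $\beta$ and $\sigma$. If the integral diverges, there is a scalar $f\in C^\infty(\mathbb R^2)$ whose level sets are $\theta$-convex in the whole space, and for which the unconstrained algorithm generates a bounded nonconvergent sequence. If $\theta(t)\ne O(t)$, there is such a function in $C^1(\mathbb R^3)$.*

*Proof.* In both cases Proposition 2 gives Assumption A. By Lemma 1, Assumption B holds with $\Phi$ the identity and any prescribed $\varepsilon>0$, once $V$ is small enough. Theorem 1 therefore applies. The counterexamples are Propositions 3 and 4 below. □

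For instance, with a Lipschitz Jacobian, a midpoint error of $t/|\log t|^\alpha$ for small $t$ is admissible exactly when $\alpha>1$. With a merely continuous Jacobian, an error of $t^2|\log t|$ is already too large. We do not determine the threshold for Hölder continuous Jacobians.

## 5 Sharpness of the assumptions

In this section $m=1$, there are no constraints, and $\beta$ and $\sigma$ are arbitrary. In the first example, a small step in the level curves carries the iterates back and forth along a line of minimizers. The mechanism is related to the "Mexican hat" of [3].

**Proposition 3.** *If $\theta$ is a modulus with $\int_0^1\theta(t)\,dt/t=\infty$, there is $f\in C^\infty(\mathbb R^2)$ with $\theta$-convex level sets for which the algorithm generates a bounded nonconvergent sequence.*

*Proof.* Identify $(t,z)\in\mathbb R^2$ with $t+iz$.

*Step 1: a building block.* Fix $\ell>0$. Let $b$ be smooth and nonincreasing, with $b=1$ on $(-\infty,\ell]$ and $b=0$ on $[2\ell,\infty)$. Put
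$$c(s)=b(s)+is,\qquad\alpha(s)=-\arctan b'(s)\in[0,\pi/2).$$
Then $c'=|c'|\,ie^{i\alpha}$ and $|c'|\cos\alpha=1$.

Choose $r>0$ with $r\|\alpha'\|_\infty\le1/2$. Since the integral diverges, there is an even smooth function $\chi:\mathbb R\to[0,1]$, supported in $[-r,r]$, with $\chi(0)=1$ and $|\chi'(u)|\le\theta(|u|)/(2\pi|u|)$. Define
$$Y(u,s)=c(s)+\int_0^ue^{i\alpha(s)\chi(w)}\,dw.$$
Its Jacobian determinant is at least $|c'|\cos(\alpha-\alpha\chi(u))-r\|\alpha'\|_\infty\ge1/2$, and $Y(u,s)-(u+is)$ is bounded. So $Y$ is a proper local diffeomorphism of the plane, and hence a diffeomorphism.

Define $G$ by $G(Y(u,s))=s$. Each derivative of $G$ of positive order is bounded, $\nabla G$ never vanishes, and $G(t,z)=z$ outside the strip $\ell<z<2\ell$. The curve $c$ is orthogonal to the level curves of $G$. It is therefore a gradient line, descending from $(0,2\ell)$ to $(1,\ell)$.

*Step 2: the sets $\{G\le s\}$ are $\theta$-convex.* For $0\le p<q$,
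$$\int_p^q|\chi(u)-\chi(q)|\,du\le\frac1{2\pi}\int_p^q(w-p)\frac{\theta(w)}w\,dw\le\frac{(q-p)\theta(q-p)}{2\pi}.$$
Let $\Gamma=Y(\cdot,s)$. Since $\chi$ is even and $\alpha\le\pi/2$, on every interval $I$ of length $\lambda$ there is a constant vector $\omega$ with $\int_I|\Gamma'-\omega|\le\lambda\theta(\lambda)/2$. Consequently, every point of the chord of the arc $\Gamma(I)$ lies within $\lambda\theta(\lambda)/2$ of that arc.

Let $x,y\in\{G\le s\}$, and suppose that their midpoint is outside this set. Then it lies on a chord of $\Gamma$ contained in $[x,y]$. As $\Gamma'$ stays in the first quadrant, the corresponding arc has length $\lambda\le\sqrt2\|x-y\|$. By concavity, $\lambda\theta(\lambda)/2\le\|x-y\|\theta(\|x-y\|)$, as required.

*Step 3: assembling the blocks.* Let $G_j$ be the block for $\ell_j=4^{-j}$, $j\ge1$. On $\{z>0\}$, put $F(t,z)=G_j(e_j(t-t_j),z)$ if $\ell_j\le z\le2\ell_j$, and $F(t,z)=z$ outside these strips. The numbers $t_j$ and the signs $e_j$ are chosen below.

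Given a decreasing sequence $h_j>0$, let $\psi'=h_j$ on $[0.8\ell_j,2.4\ell_j]$ and $\psi'=h_1$ on $[2.4\ell_1,\infty)$. On each gap, interpolate between the two adjacent values with a fixed smooth cutoff. Put $\psi(0)=0$, and let $f=\psi\circ F$ for $z>0$ and $f=0$ for $z\le0$. By Step 2, all level sets of $f$ are $\theta$-convex.

Choose the $h_j$, independently of the $t_j$ and $e_j$, so small that the following hold.

1. $\beta h_j\le\ell_j/10$.
2. On $\ell_j/2\le z\le2\ell_j$, the derivatives of $f$ of orders $1,\dots,j+1$ have norm at most $\min\{2^{-j},(1-\sigma)/\beta\}$.
3. Started on $\{0\}\times[2\ell_j,2.4\ell_j]$, the iteration $x\mapsto x-\beta h_j\nabla G_j(x)$ reaches $[\frac12,\frac32]\times[0.8\ell_j,\ell_j]$ without leaving $[-2,2]\times[0.8\ell_j,2.4\ell_j]$.

The third requirement can be met because, for small steps, this iteration decreases $G_j$ and uniformly approximates the gradient flow. That flow follows $c$ to $(1,0.9\ell_j)$ in bounded time. The second requirement makes $f$ smooth on $\mathbb R^2$ with $\|\nabla^2f\|\le(1-\sigma)/\beta$, so (5) always accepts $\gamma=1$.

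Start at $x^0=(0,2\ell_1)$. When the sequence first enters $2\ell_j\le z\le2.4\ell_j$, let $t_j$ be its abscissa. Take $e_j=1$ if $t_j\le0$, and $e_j=-1$ otherwise. These choices do not affect earlier iterates. By requirement 3, the sequence crosses the $j$th strip. It then descends vertically, and by requirement 1 it enters $2\ell_{j+1}\le z\le2.4\ell_{j+1}$. We have $e_j(t_{j+1}-t_j)\in[\frac12,\frac32]$ and $|t_j|\le\frac32$ for all $j$. The sequence is therefore bounded and does not converge. □

In the second example, the iterates zigzag across a thin valley while drifting along it.

**Proposition 4.** *If $\theta$ is a modulus with $\theta(t)\ne O(t)$, there is $f\in C^1(\mathbb R^3)$ with $\theta$-convex level sets for which the algorithm generates a bounded nonconvergent sequence. Moreover, $f\circ\Psi$ is quasiconvex for some $C^1$ diffeomorphism $\Psi$ of $\mathbb R^3$.*

*Proof.* By concavity, $\theta(t)/t\to\infty$ as $t\to0$. Write $x=(p,z)$ with $p=(t,w)$.

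*Step 1: an auxiliary function.* Put $\ell_j=8^{-j}$ for $j\ge0$. For $j\ge1$, let
$$I_j=[\ell_j,6\ell_j],\qquad B_j=j(\ell_j+1/\ell_j),\qquad\nu_j=j(-e_j,1/\ell_j).$$
The signs $e_j$, and points $p_j\in\mathbb R^2$, are chosen in Step 3.

Let $\xi_j:\mathbb R\to[0,1]$ be smooth, supported in the interior of $I_j$, and equal to $1$ on $[2\ell_j,5\ell_j]$. Let $\chi:\mathbb R\to[-1,1]$ be smooth, odd, supported in $\{2<|s|<4\}$, and equal to $1$ near $3$. Put $\kappa_j=1/(2j\|\chi'\|_\infty)$.

Starting from $a_0=\mu_0=1$, choose numbers $a_j>0$ so small that (11) below holds and
$$a_j\le\min\{\ell_j/20,\,a_{j-1}/5\},\qquad a_j\|\xi_j'\|_\infty\le1/j,\qquad\mu_j:=B_j\sqrt{a_j}\le\min\{1/j,\,\mu_{j-1}\}.$$
Choose convex $C^1$ functions $g$ and $b$, zero on $(-\infty,0]$ and positive on $(0,\infty)$, such that $g'\le1$, $g'=\mu_j$ on $I_j$, and $b(6\ell_{j-1})\le a_j$ for all $j\ge1$. The function
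$$G(p,z)=g(w)+\max_{|s|\le1}\big\{sz+\tfrac12(1-s^2)b(w)\big\}$$
is convex, even in $z$, and $C^1$ where it is positive. It satisfies $G\ge g(w)+|z|$, with equality when $|z|\ge b(w)$. Define
$$R_j(p)=\kappa_j\xi_j(w)\sin\frac{\langle\nu_j,p-p_j\rangle}{\kappa_j\sqrt{a_j}},\qquad\Psi(p,z)=\Big(p,\ z+\sum_ja_j\chi(z/a_j)R_j(p)\Big).$$
The summands have disjoint supports, and their $z$-derivatives are at most $1/2$ in absolute value. Their $C^1$ norms tend to zero, since $\sqrt{a_j}\|\nu_j\|\le\mu_j$. Thus $\Psi$ is a $C^1$ diffeomorphism whose last component is odd and increasing in $z$. Put $F=G\circ\Psi^{-1}$.

*Step 2: the sets $\{F\le c\}$ are $\theta$-convex.* For $c\ge0$, write $\{G\le c\}=\{w\in D,\ |z|\le H(w)\}$, where $D$ is an interval and $H\ge0$ is concave. For $w\in D\cap I_j$, either $H(w)=c-g(w)$, or both numbers lie in $[0,a_j)$. Hence
$$\{F\le c\}=\Big\{w\in D,\ |z|\le H(w)+\sum_jQ_j(p)\Big\},\qquad Q_j(p)=a_j\chi\Big(\frac{c-g(w)}{a_j}\Big)R_j(p),$$
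and the bound on $|z|$ is nonnegative.

We have $|Q_j|\le a_j$. As $g$ is affine on $I_j$ with slope $B_j\sqrt{a_j}$, each differentiation of $Q_j$ costs at most a factor $a_j^{-1/2}$ times a constant depending only on $j$. So $\|\nabla^2Q_j\|\le A_j$, with $A_j$ independent of $a_j\le1$, $c$, $p_j$ and $e_j$. Since $\theta(\lambda)/\lambda\to\infty$ as $\lambda\to0$, we can take $a_j$ so small that
$$\min\{2a_j,\,A_j\lambda^2\}\le2^{-j}\lambda\theta(\lambda)\qquad\text{for all }\lambda>0.\tag{11}$$

Consider two points of $\{F\le c\}$ at distance $\lambda$. By concavity of $H$ and (11), their midpoint exceeds the bound on $|z|$ by at most $\lambda\theta(\lambda)$. A vertical move of at most this size returns it to the set.

*Step 3: the sequence.* Start at $x^0=(0,1,5a_1)$, and put
$$x^{k+1}=x^k-h_k(q^k,\operatorname{sgn}z^k),\qquad h_k=|z^k|+|z^{k+1}|.$$
The signs of $z^k$ alternate. In stage $j$, the vector $q^k$ and the next height are prescribed as follows.

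- If $|z^k|=5a_j$, take $q^k=(0,g'(w^k))$. Keep this height if $w^k>5\ell_j$, and otherwise take $|z^{k+1}|=3a_j$.
- If $|z^k|=3a_j$, take $q^k=j\sqrt{a_j}\,(e_j,\ell_j)$. Keep this height if $w^k>3\ell_j$. Otherwise take $|z^{k+1}|=5a_{j+1}$, which starts stage $j+1$.

Let $p_j$ be the $p$-component of the first iterate at height $3a_j$. Take $e_j=1$ if its $t$-coordinate is nonnegative, and $e_j=-1$ otherwise.

In stage $j$ we have $3a_j\le h_k\le10a_j$ and $\|q^k\|\le1$, and the second coordinate of $q^k$ is at least $j\sqrt{a_j}\ell_j$. So the stage is finite, and each step lowers $w$ by at most $\ell_j/2$. Thus $w\in(4\ell_j,5\ell_j]$ at $p_j$, and $w\in(2\ell_j,3\ell_j]$ at the start of the next stage. Between these points, $t$ moves in the direction $-e_j$ by an amount in $(1,3)$. Hence $|t^k|\le3$, and the sequence is bounded and nonconvergent.

Near an iterate at height $5a_j$, we have $F=g(w)+|z|$. Near an iterate at height $3a_j$, we have $F=g(w)+|z|-a_jR_j(p)$. The latter iterates satisfy $\langle\nu_j,p-p_j\rangle=0$ and $\xi_j(w)=1$, and
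$$(0,\mu_j)-\sqrt{a_j}\,\nu_j=j\sqrt{a_j}\,(e_j,\ell_j).$$
In both cases, therefore, $\nabla F(x^k)=(q^k,\operatorname{sgn}z^k)$ and $F_k:=F(x^k)=g(w^k)+|z^k|$. It follows that $F_k\to0$ and that, in stage $j$,
$$F_k-F_{k+1}\ge\mu_jh_k\,j\sqrt{a_j}\ell_j\ge j^2a_jh_k\ge j^2h_k^2/10.\tag{12}$$

*Step 4: the objective.* Let $\psi'$ be the continuous piecewise linear function on $(0,\infty)$ with nodes
$$\psi'(F_k)=\frac{h_k}\beta,\qquad\psi'\Big(\frac{F_k+F_{k+1}}2\Big)=\frac{4h_k^2}{\beta(F_k-F_{k+1})},$$
which is constant on $[F_0,\infty)$. It is positive, and by (12) it tends to zero at $0$. Put $\psi(s)=\int_0^s\psi'$ and $f=\psi\circ F$. The function $F$ is locally Lipschitz, and $C^1$ where it is positive, so $f\in C^1(\mathbb R^3)$. The level sets of $f$ are those of $F$, and $f\circ\Psi=\psi\circ G$ is quasiconvex.

Finally, $x^{k+1}=x^k-\beta\nabla f(x^k)$. Since $\|\nabla F(x^k)\|^2\le2$,
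$$f(x^k)-f(x^{k+1})\ge2h_k^2/\beta\ge\sigma\beta\|\nabla f(x^k)\|^2.$$
So (5) accepts $\gamma=1$, and $\{x^k\}$ is the sequence generated by the algorithm. □

The function of Proposition 3 satisfies Assumption A. The function of Proposition 4 satisfies Assumption B with $\Phi=\Psi^{-1}$ and $\varepsilon=0$. Hence neither assumption can be removed from Theorem 1.

## References

[1] J. Fliege, B.F. Svaiter, Steepest descent methods for multicriteria optimization, Mathematical Methods of Operations Research 51 (2000) 479–494.

[2] L.M. Graña Drummond, A.N. Iusem, A projected gradient method for vector optimization problems, Computational Optimization and Applications 28 (2004) 5–29.

[3] P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM Journal on Optimization 16 (2005) 531–547.

[4] J.Y. Bello Cruz, L.R. Lucambio Pérez, J.G. Melo, Convergence of the projected gradient method for quasiconvex multiobjective optimization, Nonlinear Analysis 74 (2011) 5268–5273.

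[5] K.C. Kiwiel, K.G. Murty, Convergence of the steepest descent method for minimizing quasiconvex functions, Journal of Optimization Theory and Applications 89 (1996) 221–226.

[6] J.Y. Bello Cruz, G.C. Bento, G. Bouza Allende, R.F.B. Costa, The inexact projected gradient method for quasiconvex vector optimization problems, arXiv:1212.1048.

[7] G.C. Bento, O.P. Ferreira, P.R. Oliveira, Unconstrained steepest descent method for multicriteria optimization on Riemannian manifolds, arXiv:1011.0010.

[8] X. Wang, J. Wang, C. Li, Convergence analysis of inexact descent algorithm for multiobjective optimizations on Riemannian manifolds without curvature constraints, arXiv:2103.11074.

[9] H. Attouch, J. Bolte, B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, Mathematical Programming 137 (2013) 91–129.

[10] J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, Transactions of the American Mathematical Society 362 (2010) 3319–3363.

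[11] I. Fatkhullin, N. He, Y. Hu, Stochastic optimization under hidden convexity, arXiv:2401.00108.

[12] P. Manselli, C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, Geometriae Dedicata 38 (1991) 211–227.

[13] A. Daniilidis, G. David, E. Durand-Cartagena, A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, Journal of Geometric Analysis 25 (2015) 1211–1239.

[14] E. Stepanov, Y. Teplitskaya, Self-contracted curves have finite length, Journal of the London Mathematical Society 96 (2017) 455–481.

[15] C. Gupta, S. Balakrishnan, A. Ramdas, Path length bounds for gradient descent and flow, arXiv:1908.01089.

[16] A. Böhm, A. Daniilidis, Ubiquitous algorithms in convex optimization generate self-contracted sequences, arXiv:2003.04201.

[17] A. Daniilidis, R. Deville, E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves, Journal of Optimization Theory and Applications 182 (2019) 81–109.

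[18] N. Lombardi, M. Longinetti, P. Manselli, A. Venturi, Plane R-paths and their rectifiability property, arXiv:2004.04783.

[19] H.H. Bauschke, D.R. Luke, H.M. Phan, X. Wang, Restricted normal cones and the method of alternating projections: theory, Set-Valued and Variational Analysis 21 (2013) 431–473.

[20] M.V. Balashov, D. Repovš, Weakly convex sets and modulus of nonconvexity, Journal of Mathematical Analysis and Applications 371 (2010) 113–127.

[21] H. Federer, Curvature measures, Transactions of the American Mathematical Society 93 (1959) 418–491.

[22] P. Tukia, J. Väisälä, Quasisymmetric embeddings of metric spaces, Annales Academiae Scientiarum Fennicae, Series A I Mathematica 5 (1980) 97–114.
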